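# Dipole Calculi with Strong Composition: Affine, Equiaffine and Similarity Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moratz, Lücke and Mossakowski showed that adding parallelism to the dipole calculus $\mathcal{DRA}_f$ gives a calculus $\mathcal{DRA}_{fp}$ with 80 base relations and strong composition. We ask whether anything more can be added. We consider finite semialgebraic refinements of $\mathcal{DRA}_f$ that have strong composition and whose automorphism group is transitive on dipoles.

Among these, $\mathcal{DRA}_{fp}$ is the only one invariant under all orientation-preserving affine maps. Up to a change of coordinates, exactly two other groups occur: the orientation-preserving similarities and the affine maps of determinant one. For each we construct an infinite chain of ever finer calculi. The smallest calculus for either group has 84 base relations, and its composition table is unique. For the similarities, it is obtained by applying the in-circle test to crossing dipoles. Its constraint networks define exactly the similarity-invariant relations that are semialgebraic over $\mathbb Q$.

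## 1 Introduction

A qualitative spatial calculus replaces coordinates by finitely many relations and computes with a composition table. In the best case the table describes the set-theoretic composition exactly, and composition is then called *strong*. This property is fragile: a new distinction produces further distinctions when it is composed, and the process need not stop.

Dipoles are oriented straight line segments in the plane [2, 3]. Moratz, Lücke and Mossakowski [1] proved that their calculus $\mathcal{DRA}_f$ does not have strong composition, while its refinement by parallelism, $\mathcal{DRA}_{fp}$, does. Their proof rests on affine invariance, which also prevents the calculus from expressing angles. We ask whether this restriction is necessary. *Is $\mathcal{DRA}_{fp}$ the finest dipole calculus with strong composition, and which geometries have such a calculus?*

Earlier results suggest that nothing can be added. Allen's interval algebra [4] loses strong composition when lengths are compared [5]. The double cross calculus has no finite refinement closed under the calculus operations [6]. The closest work is that of Scivos and Nebel [7] on ternary point relations invariant under rotation, scaling and translation. They identify $\mathcal{LR}$, on which the dipole relations are built, as the finest finite closed calculus satisfying a connectedness condition. Later algebraic work on dipoles [8, 9] tests and compares existing calculi. To our knowledge, the strong refinements of the dipole calculus have not been studied.

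The answer depends on the geometry. For finite semialgebraic refinements of $\mathcal{DRA}_f$ with strong composition, we prove the following.

- Under affine invariance, $\mathcal{DRA}_{fp}$ is the only possibility (Theorem 16).
- Under similarity or equiaffine invariance, there are calculi with $80+4k$ base relations for every $k\ge1$, and there is no finest one (Theorem 10, Corollary 11).
- If the automorphism group is transitive on dipoles, the next size after 80 is 84, and exactly two algebras of that size occur (Theorem 17).

Section 2 fixes the notions and determines the possible groups. Section 3 constructs the new calculi and their composition tables. Section 4 contains the uniqueness results. Section 5 shows that the two basic calculi with 84 base relations express, by constraint networks, every relation of their geometry that is semialgebraic over $\mathbb Q$. We end with a summary and open questions.

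## 2 Dipole Relations and Their Refinements

### 2.1 Basic Dipole Relations

A dipole is a pair $A=(s_A,e_A)$ of distinct points of $\mathbb R^2$. We write $\mathbb D$ for the set of dipoles, $l_A$ for the carrier line of $A$, $|A|$ for its length, and $\bar A=(e_A,s_A)$ for its reversal. We use the four-letter relation names of [1].

We call the 80 base relations of $\mathcal{DRA}_{fp}$ *cells*. They fall into three families.

- The 26 *collinear* cells record the order of the endpoints on the common carrier line. They include the identity sese, the reversal eses, and Allen's relations efbs (meets), sfsi (starts), ffbb (before), ifbi (overlaps) and iibf (contains).
- The 4 *parallel* cells record on which side of $A$ the dipole $B$ lies, and whether the directions agree.
- In the 50 *transversal* cells, the carrier lines meet in a single point
$$o=s_A+\alpha(e_A-s_A)=s_B+\beta(e_B-s_B).$$
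Such a cell records the sign of $\det(e_A-s_A,e_B-s_B)$ and the sets $I\ni\alpha$ and $J\ni\beta$ among $(-\infty,0)$, $\{0\}$, $(0,1)$, $\{1\}$, $(1,\infty)$.

If $I=J=(0,1)$, we say that $A$ and $B$ *cross*. The point $o$ then divides each dipole into two *arms*. The two crossing cells are lrrl and rllr.

The calculus $\mathcal{DRA}_f$ has 72 base relations. Each of rrrr, rrll, llrr and llll unites three cells, in which $l_B$ meets $l_A$ in front of $A$, behind $A$, or not at all. The others are cells.

**Theorem 1 ([1]).** *The set-theoretic composition of two cells is a union of cells.*

### 2.2 Dipole Calculi

Let $\mathbf{GA}^+$ be the group of orientation-preserving affine bijections of the plane. We use basic facts about semialgebraic sets [13] without comment.

**Definition 2.** A *dipole calculus* $\mathcal C$ is a partition of $\mathbb D\times\mathbb D$ into finitely many nonempty semialgebraic *base relations* that refines $\mathcal{DRA}_f$ and is closed under converse. The *relations* of $\mathcal C$ are the unions of base relations.

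The calculus is *strong* if its relations are closed under set-theoretic composition $\circ$. Its group $\operatorname{Aut}(\mathcal C)$ consists of the maps in $\mathbf{GA}^+$ that preserve every base relation. The calculus is *intrinsic* if this group is transitive on $\mathbb D$.

We often use that a base relation which meets a relation of $\mathcal C$ is contained in it.

**Lemma 3.** *Every cell is a relation of every strong dipole calculus.*

**Proof.** The condition $e_C\in l_B$ is a relation of $\mathcal{DRA}_f$. Composing efbs with it expresses that $l_B$ contains a point in front of $A$. Composing eses with the result expresses the same for a point behind $A$. These two relations separate the cells that $\mathcal{DRA}_f$ unites. ∎

A cell is *split* if it contains more than one base relation. In a strong calculus, converse and the reversal of either dipole permute the base relations, since reversal is composition with eses.

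The most obvious metric refinements fail. The argument is of the kind used for ternary calculi in [6, 7].

**Proposition 4.** *Neither equal length nor perpendicularity is a relation of any strong dipole calculus.*

**Proof.** The intersection of equal length with efbs has pairwise distinct powers, contradicting finiteness.

Suppose perpendicularity is a relation. Consider the pairs $(A,C)$ with $s_C=s_A$ for which some $D\perp C$ has $s_D=e_A$ and $e_D=e_C$. They form a relation, which says that $e_C$ is a point other than $s_A,e_A$ on the circle with diameter $A$. One more composition says this of either endpoint of an arbitrary $B$.

Intersecting these two relations, their converses and $\perp$ expresses that $A$ and $B$ are the diagonals of a square. Composing with $e_C\in l_B$ and intersecting with sisf expresses that $C$ is the first half of $A$. This relation has pairwise distinct powers. ∎

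### 2.3 Three Geometries

Let $G_{-}$ be the group of orientation-preserving similarities, and let $G_{+}$ be the group of affine maps of determinant one. The following is a special case of the classical classification of doubly transitive Lie groups. We include the short proof.

**Proposition 5.** *If $\mathcal C$ is intrinsic, then in suitable affine coordinates $\operatorname{Aut}(\mathcal C)$ is $\mathbf{GA}^+$, $G_+$ or $G_-$.*

**Proof.** The stabilizer $H$ of the origin is semialgebraic, hence a Lie group with finitely many components. It is transitive on the connected space $\mathbb R^2\setminus\{0\}$, and so is its identity component $H^0$. Its Lie algebra therefore has dimension at least two and no real common eigenvector.

If the Lie algebra is solvable, it has a non-real common eigenvector. Then $H^0=\mathbb C^*$ in suitable coordinates, and $H=H^0$ because $\mathbb C^*$ is its own normalizer in $\mathrm{GL}_2^+(\mathbb R)$. Otherwise $H\supseteq \mathrm{SL}_2(\mathbb R)$, and the semialgebraic group $\det H$ is $\{1\}$ or $(0,\infty)$.

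In all cases $-1\in H$. By conjugation, $\operatorname{Aut}(\mathcal C)$ contains all point reflections, and hence all translations. ∎

## 3 Refining the Crossing Relations

### 3.1 Several Versions of Crossing Relations

For crossing dipoles, let $\theta\in(0,\pi)$ be their angle. Let $P_A$ be the product of the two arm lengths of $A$, and define $P_B$ likewise. Each of the following rules splits the two crossing cells into three parts and gives 84 base relations.

- $\mathcal{DRA}_{circ}$ records the sign of $P_A-P_B$. By the intersecting chords theorem, this tells whether $e_B$ lies inside, on or outside the circle through $s_A,e_A,s_B$. It is the in-circle test, which selects the Delaunay diagonal of a convex quadrilateral [10].
- $\mathcal{DRA}_{area}$ records the sign of $P_AP_B\sin^2\theta-1$. The dipoles cut their convex hull into four triangles, and $P_AP_B\sin^2\theta$ is four times the product of the areas of two opposite ones.

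Both are instances of one scheme.

**Definition 6.** Let $\varepsilon=\pm1$ and $k\ge1$. An *$(\varepsilon,k)$-labelling* is a map $\lambda$ from the crossing pairs to $\{-k,\dots,k\}$ with the following properties.

- **(L1)** $\lambda(\bar A,B)=\lambda(A,B)$ and $\lambda(B,A)=\varepsilon\lambda(A,B)$.
- **(L2)** When one arm of $A$ grows from length $0$ to $\infty$, with the other three arms fixed, $\lambda(A,B)$ runs through $-k,\dots,k$ in this order. The *wide* labels $-k,-k+2,\dots,k$ are taken on open intervals. The remaining, *narrow*, labels are taken at single points.

Splitting the crossing cells by $\lambda$ gives a partition $\mathcal D(\lambda)$ with $80+4k$ base relations.

By (L1), property (L2) also holds for $\varepsilon\lambda$ and the arms of $B$.

**Example 7.** Let $x,x'$ and $y,y'$ be the binary logarithms of the arm lengths of $A$ and of $B$. Put
$$h(A,B)=\frac{x+x'+\varepsilon(y+y')+(1+\varepsilon)\log_2\sin\theta}{1+|x-x'|+|y-y'|}.$$
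Let $T=-T$ be a set of $k\geq 1$ rational numbers in $(-1,1)$. It cuts $\mathbb R$ into $k$ points and $k+1$ open intervals. Number these *levels* $-k,\dots,k$ in increasing order, and let $\lambda(A,B)$ be the level of $h(A,B)$.

Property (L1) is immediate. For $\tau\in T$, the numerator minus $\tau$ times the denominator has the sign of $h-\tau$. It is continuous and piecewise linear in $x$, with slope at least $1-|\tau|>0$, and likewise in $x'$. This gives (L2).

Since $\tau$ is rational, exponentiation shows that the base relations are semialgebraic over $\mathbb Q$. The denominator of $h$ is affinely invariant, and the numerator is $G_\varepsilon$-invariant. We thus obtain an intrinsic dipole calculus $\mathcal D^\varepsilon_T$. In particular,
$$\mathcal D^-_{\{0\}}=\mathcal{DRA}_{circ},\qquad \mathcal D^+_{\{0\}}=\mathcal{DRA}_{area}.$$

### 3.2 Computing the Composition Table

For collinear dipoles, write $Z\subset X$ if the segment of $Z$ is a proper subset of that of $X$. Call them *staggered* if neither segment contains the other. For labels, write $i\prec j$ if $i<j$, or if $i=j$ and this label is wide.

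Consider three dipoles and an assignment $\mu$ of labels to the crossing pairs among them, with $\mu(Y,X)=\varepsilon\mu(X,Y)$. Call $\mu$ *admissible* if, whenever $X$ and $Z$ are collinear and both cross $Y$,

- $\mu(Z,Y)=\mu(X,Y)$ if $X$ and $Z$ have the same segment, and
- $\mu(Z,Y)\prec\mu(X,Y)$ if $Z\subset X$.

These conditions depend only on the three cells involved. By (L1) and (L2), the labels given by $\lambda$ are admissible.

**Lemma 8.** *Let $\lambda$ be a labelling. Let $\mu$ be admissible for $A,B,C$, with $\mu(A,C)=\lambda(A,C)$ if $A$ and $C$ cross. Exclude the case that $A$ and $C$ are collinear and both cross $B$. Then $B$ can be replaced, without changing its cells with $A$ and $C$, so that $\lambda$ agrees with $\mu$.*

**Proof.** If $B$ crosses neither dipole, there is nothing to prove. Up to symmetry, two cases remain.

*Case 1: $B$ crosses $A$ at a point $u$ and does not cross $C$.* Keep the carrier line and the direction of $B$. The cell of $(B,C)$ then depends only on the position of the endpoints of $B$ relative to certain marked points. These are $s_C$ and $e_C$ in the collinear case, the point $l_B\cap l_C$ in the transversal case, and none in the parallel case.

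If one of the open half-lines of $l_B$ at $u$ contains no marked point, the arm on that side can have any length. By (L2), every label is attained.

Otherwise $C$ is collinear with $B$ and crosses $A$ at $u$. The cell of $(B,C)$ prescribes whether each arm of $B$ is shorter than, equal to or longer than the corresponding arm of $C$. If both are equal, admissibility already gives the required label. In the other cases we start from the segment of $C$.

- Suppose $B\subset C$. Shortening one arm yields every label $i\prec\lambda(C,A)$. If both arms must be shorter, first shorten one slightly. This gives the largest label $j\prec\lambda(C,A)$, which is wide. Shortening the other arm then gives every $i\le j$.
- The case $C\subset B$ is the same, with lengthening.
- If $B$ and $C$ are staggered, lengthen the appropriate arm until the label is $k$. Shortening the other arm then gives every label.

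*Case 2: $B$ crosses $A$ at $u$ and $C$ at $v$.* Here $l_A\ne l_C$. The crossing cells are open, so after a small parallel shift of $B$ we have $u\ne v$. Identify $l_B$ with $\mathbb R$ so that $u<v$.

For each label there is an increasing homeomorphism $g\colon(-\infty,u)\to(u,\infty)$ such that all segments $[b,g(b)]$ have this label against $A$. For a narrow label, (L2) gives a bijection $g$. It is increasing, because lengthening both arms changes a narrow label. For a wide label between two narrow ones, take the mean of their two functions. For the labels $\pm k$, take $u+2(g-u)$ or $u+\frac12(g-u)$ as appropriate, where $g$ belongs to the adjacent narrow label.

Choose such a $g$ for the label required against $A$. In the same way choose $g'\colon(-\infty,v)\to(v,\infty)$ for $C$. On $(-\infty,u)$, the difference $g-g'$ tends to $u-v<0$ at $-\infty$ and to $+\infty$ at $u$. At a zero $b$ we have $b<u<v<g(b)$. The segment $[b,g(b)]$, directed like $B$, has both labels. ∎

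**Proposition 9.** *Three base relations of $\mathcal D(\lambda)$ are realized by a triple of dipoles if and only if their cells are so realized and their labels are admissible. In particular, the composition table depends only on $\varepsilon$ and $k$.*

**Proof.** Necessity was noted above. For sufficiency, name the three variables so that, if some two are collinear, $B$ belongs to a collinear pair. Choose $A$ and $C$ in their prescribed base relation. Theorem 1 supplies a $B$ with the correct cells, and Lemma 8 applies. ∎

The new tables can therefore be read off from the table computed in [1].

### 3.3 Strong Composition

**Theorem 10.** *The calculus $\mathcal D^\varepsilon_T$ is strong, has $80+4|T|$ base relations, and has automorphism group $G_\varepsilon$.*

**Proof.** Let $r,s,t$ be base relations such that $t$ meets $r\circ s$, and let $A\,t\,C$. We need a $B$ with $A\,r\,B$ and $B\,s\,C$. Theorem 1 and Lemma 8 provide it, unless $A$ and $C$ are collinear and $B$ has to cross both.

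In that case, let $i$ and $j$ be the required values of $\lambda(A,B)$ and $\lambda(C,B)$. It suffices to attain these labels, since reversing $B$ if necessary then makes both cells correct. If $A$ and $C$ have the same segment, then $i=j$ and (L2) suffices. By symmetry we may now assume that $C\subset A$ or that the two are staggered.

Choose $\gamma_1,\gamma_2\in(-1,1)$ in the levels $i$ and $j$. If $C\subset A$, then $j\prec i$, and we choose $\gamma_1>\gamma_2$.

For a point $u$ interior to both dipoles, put $S_A=x+x'$ and $D_A=1+|x-x'|$, with the arms of $A$ measured from $u$. Define $S_C$ and $D_C$ likewise. Let $B$ cross perpendicularly at $u$. Its arms can be chosen to give any values $m=\varepsilon(y+y')\in\mathbb R$ and $d=|y-y'|\ge0$. The equations $h(A,B)=\gamma_1$ and $h(C,B)=\gamma_2$ become
$$S_A+m=\gamma_1(D_A+d),\qquad S_C+m=\gamma_2(D_C+d).$$
They are solvable as soon as
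$$\Phi(u):=(S_A-\gamma_1D_A)-(S_C-\gamma_2D_C)=(\gamma_1-\gamma_2)\,d$$
for some $u$ and some $d\ge 0$.

The function $\Phi$ is continuous. Since $|\gamma_2|<1$, it tends to $+\infty$ at an endpoint of $C$ that is interior to $A$. Similarly, it tends to $-\infty$ at an endpoint of $A$ that is interior to $C$. So $\Phi$ takes a positive value if $C\subset A$, and every real value in the staggered case. In both cases a solution exists, and the calculus is strong.

Its group contains $G_\varepsilon$. For a crossing pair, the affine map that stretches $l_A$ and fixes $l_B$ pointwise changes a narrow label. So the group is not $\mathbf{GA}^+$, and Proposition 5 leaves only $G_\varepsilon$. ∎

**Corollary 11.** *For each of $G_-$ and $G_+$ there is an infinite chain of successively finer strong dipole calculi with that group. No dipole calculus refines all members of the chain.*

**Proof.** Enlarge $T$ step by step. The number of base relations is unbounded. ∎

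## 4 Uniqueness of the Smallest Calculi

Throughout this section, $\mathcal C$ is a strong intrinsic dipole calculus.

### 4.1 Sliding an Endpoint

Take a pair in a cell $c$. Fix three endpoints, and move the fourth along the carrier line of its dipole through all positions that keep the pair in $c$. These positions form a point or an open interval. In the second case we call the endpoint *free*, and we call the resulting family of pairs a *slide*. There are up to four *kinds* of slide, one for each endpoint. We order a slide by the length of the moving dipole.

**Lemma 12.** *A base relation meets a slide in the empty set, a single point or an open interval.*

**Proof.** By symmetry, let $e_B$ move, and put $L=\text{sfsi}$. Then $A\,(R\circ L)\,B$ says that $A\,R\,B'$ for some proper initial piece $B'$ of $B$. The trace $X$ of a base relation $r$ on the slide is a finite union of points and intervals.

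If $X$ has several components, then $r$ meets $((r\circ L)\setminus r)\circ L$ and is therefore contained in it. This fails on the first component of $X$. So $X$ is convex.

If $X$ has more than one point, then $r$ meets both $r\circ L$ and $r\circ L^{\smile}$. It is contained in both, so $X$ has neither a least nor a greatest element. ∎

Call a cell *regular* if all four endpoints are free and each of its base relations meets each of its slides.

**Lemma 13.** *The base relations in a regular cell can be numbered $r_{-k},\dots,r_k$, with $k\geq 0$, so that they appear on every slide in this order or in the opposite one. The direction depends only on the kind of slide. The relations $r_{-k},r_{-k+2},\dots,r_k$ appear as open intervals, and the others as single points.*

**Proof.** Consider the slides of $e_B$. If $r$ appears as an interval on one of them, then $r\subseteq r\circ L$, so it does on all. If $r$ precedes $r'$ on one of them, then $r'\subseteq r\circ L$, so it does on all. By symmetry, each kind of slide determines a linear order of the base relations. In this order, intervals and points alternate, with intervals at both ends.

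To compare the four orders, fix the two oriented carrier lines. The pairs of the cell on these lines form an open convex subset of $\mathbb R^4$, and the slides are parallel to the axes. A base relation has dimension 3 there if it appears as points, and dimension 4 otherwise. This distinction is therefore independent of the kind.

The relations of dimension 3 are the graphs of semialgebraic functions $f_1<\dots<f_k$ of the first three coordinates. Each $f_j$ is injective in each variable separately. Near a generic point, all $f_j$ are therefore continuously differentiable with nonzero partial derivatives. At the corresponding point of the graph of $f_j$, all four slides pass from the base relation on one side of the graph to that on the other.

Thus each relation of dimension 3 has the same two neighbours in all four orders. The orders agree up to reversal. ∎

We call the relations that appear as points *walls*. A split regular cell contains a wall.

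### 4.2 Collinear Dipoles

**Proposition 14.** *No collinear cell is split.*

**Proof.** The automorphisms are affine and act transitively on dipoles. Hence the base relation of a collinear pair depends only on the coordinates of $s_B$ and $e_B$ on $l_A$, where $s_A=0$ and $e_A=1$. This settles sese and eses.

*Cells with exactly one common endpoint.* The other endpoint of $B$ has a coordinate $t\notin\{0,1\}$. If the cell is split, then by Lemma 12 some base relation is given by a single value of $t$. One composition and one intersection give the relation "$s_C=s_A$, and $e_C$ has coordinate $t$". Its $n$-th power is the same relation for $t^n$, so finiteness forces $t=-1$. Reversing $A$ changes the coordinate to $1-t=2$, and the same argument gives a contradiction.

*The remaining cells are regular.* Let $r$ be a base relation in a collinear cell with four distinct endpoints. Consider the pairs $(A,C)$ with $s_C=s_A$ and $e_C=s_B$ for some $B$ with $A\,r\,B$. They form a nonempty relation of $\mathcal C$ inside one of the cells just treated, so they fill that cell. Hence $r$ meets every slide of $e_B$. The other kinds follow by symmetry.

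*The shape of a wall.* Up to reversal and converse, the cell is ffbb, iibf or ifbi. Suppose it contains a wall $w$. Let $x_1<x_2<x_3<x_4$ be the endpoints, with gaps $d_i=x_{i+1}-x_i$. Lemma 13, applied to the slides of $x_1$ and $x_4$, shows that $w$ is given by
$$d_3=d_2\,f(d_1/d_2)$$
for a monotone bijection $f$ of $(0,\infty)$. The slides of $x_2$ and $x_3$ show that
$$p\mapsto \frac{f(p)}{1+p}\qquad\text{and}\qquad p\mapsto\frac{p}{1+f(p)}$$
are also bijections of $(0,\infty)$, and they are continuous. If $f$ were increasing, both would tend to $0$ at $0$, and hence to $\infty$ at $\infty$. But their product is less than 1. So $f$ is decreasing. If $\delta$ is its fixed point, every pair in $w$ satisfies
$$d_1+d_3\ge\delta\, d_2. \tag{1}$$

*The cell* ffbb. On a fixed line, let $A_p$ run from $-p$ to $0$, and let $C$ run from $0$ to $1$. Then $A_p\text{ efbs }C$ for all $p>0$. A dipole $B$ with $A_p\,w\,B$ and $C\,w\,B$ exists exactly when
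$$x\,f(p/x)=(x-1)\,f\bigl(1/(x-1)\bigr)$$
for some starting point $x>1$. For $p\le1$, the left side is always larger. For the $p$ with $f(p/2)=f(1)/2$, the value $x=2$ is a solution. So $w\circ w^\smile$ splits efbs, which we have excluded.

*The cell* iibf. All powers $w^n$ are nonempty. By (1), $A\,w^n\,B$ implies $|A|\ge(1+\delta)^n|B|$. Each pair therefore lies in $w^n$ for only finitely many $n$. This is impossible, since in a finite calculus some relation recurs infinitely often among the $w^n$.

*The cell* ifbi. Each relation $w^n\cap\text{ifbi}$ is nonempty: choose $s_{B_0}<s_{B_1}<\dots<s_{B_n}<e_{B_0}$, and determine the end points successively so that $B_i\,w\,B_{i+1}$.

Conversely, take any such chain with $B_0\text{ ifbi }B_n$. Every $B_i$ contains the common part of $B_0$ and $B_n$, of length $q>0$. Summing (1) gives
$$(s_{B_n}-s_{B_0})+(e_{B_n}-e_{B_0})\ge n\delta q.$$
Each pair lies in $w^n\cap\text{ifbi}$ for only finitely many $n$, and we reach the same contradiction. ∎

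### 4.3 Crossing Dipoles

**Proposition 15.** *Suppose that $\mathcal C\neq\mathcal{DRA}_{fp}$ and that only crossing cells are split. Then $\mathcal C=\mathcal D(\lambda)$ for an $(\varepsilon,k)$-labelling $\lambda$, and $\operatorname{Aut}(\mathcal C)=G_\varepsilon$ in suitable coordinates.*

**Proof.** Reversal exchanges the two crossing cells, so both are split. Let $r$ be a base relation in one of them. For each $(A,B)\in r$, cut $B$ off at the crossing point, keeping its start point. The resulting pairs form a nonempty relation of $\mathcal C$, namely the intersection of $r\circ L^\smile$ with one non-crossing cell. They therefore fill that cell. So $r$ meets every slide of $e_B$, and by symmetry the crossing cells are regular.

On lrrl, let $\lambda$ be the index from Lemma 13, chosen to increase when $e_A$ moves outwards. The map $(A,B)\mapsto(B,\bar A)$ preserves lrrl, permutes its base relations, and takes slides to slides. Hence $\lambda(B,\bar A)=\varepsilon\lambda(A,B)$ for a fixed sign $\varepsilon$. Applying this twice gives $\lambda(\bar A,\bar B)=\lambda(A,B)$. Extend $\lambda$ to rllr by $\lambda(A,B)=\lambda(\bar A,B)$. These identities give (L1), and with Lemma 13 they give (L2).

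If $\varepsilon=+1$, an expanding dilation about the crossing point raises a narrow label. If $\varepsilon=-1$, so does the area-preserving map that stretches $l_A$ and shrinks $l_B$ about that point. In either case Proposition 5 leaves only $G_\varepsilon$. ∎

### 4.4 The Affine Calculus Is Unique

**Theorem 16.** *$\mathcal{DRA}_{fp}$ is the only strong dipole calculus that is invariant under $\mathbf{GA}^+$.*

**Proof.** By Propositions 14 and 15, it suffices to show that no parallel cell and no non-crossing transversal cell is split.

In a parallel cell, the orbit of a pair is determined by $|B|/|A|$, and a slide runs through all these ratios. If the cell is split, Lemma 12 gives a base relation $r$ with a single ratio. Then $r\circ r^\smile$ meets efbs exactly in the pairs of equal length. This contradicts Proposition 14.

In a transversal cell, the orbit is determined by $(\alpha,\beta)$. A base relation $r$ can thus be viewed as a subset of $I\times J$. We claim that it projects onto $I$, which is clear if $I$ is a point. If $I$ is an interval, consider the pairs $(A,C)$ with $s_C=s_A$ and $e_C\in l_A\cap l_B$ for some $B$ with $A\,r\,B$. They form a nonempty relation inside one collinear cell, and so they fill it. This proves the claim. By symmetry, $r$ also projects onto $J$.

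If $I$ or $J$ is a point, the cell is therefore not split. Otherwise every slide traverses a set $\{\alpha\}\times J$ or $I\times\{\beta\}$ bijectively, so the cell is regular. A wall $w$ in it is the graph of a bijection $I\to J$.

As the cell is not a crossing cell, we may assume, after taking the converse, that $I$ is unbounded. Take $A_p$ and $C$ as in the proof of Proposition 14. They are related by $w\circ w^\smile$ exactly when some point has the same coordinate $\alpha\in I$ on both. This means $-p+\alpha p=\alpha$, that is, $\alpha=p/(p-1)$. For $I=(1,\infty)$ the condition is $p>1$, and for $I=(-\infty,0)$ it is $p<1$. Either way efbs is split, a contradiction. ∎

### 4.5 Calculi with 84 Base Relations

**Theorem 17.** *A strong intrinsic dipole calculus other than $\mathcal{DRA}_{fp}$ has at least 84 base relations. If it has exactly 84, then, up to coordinates and the names of relations, it has the group and the converse and composition tables of either $\mathcal{DRA}_{circ}$ or $\mathcal{DRA}_{area}$. These two algebras are not isomorphic.*

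**Proof.** Suppose that a non-crossing cell $c$ is split. By Proposition 14 it is not collinear. Hence $c$ and its images under the reversal of $A$, of $B$ and of both are four distinct cells. They are all split into the same number of parts.

If some slide of $c$ meets two base relations, it meets at least three, by Lemma 12. The calculus then has at least 88 base relations.

Otherwise, the base relation of a pair in $c$ depends only on its oriented carrier lines, because two pairs of $c$ on the same oriented lines are connected by slides. The groups of Proposition 5 are transitive on the pairs of oriented lines occurring in $c$, with one exception: for $G_-$ and a transversal cell, the orbits are given by the signed angle. We must be in this case.

A base relation $r\subset c$ is then given by a nonempty proper subset $\Theta$ of the angles of one sign. Let $E$ be the relation "same direction", which is a union of cells. The relation $E\circ r\circ E$ consists of all pairs with angle in $\Theta$. It splits 25 cells, so there are at least 105 base relations.

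With at most 84 base relations, therefore, only crossing cells are split. Proposition 15 gives $\mathcal C=\mathcal D(\lambda)$ with $80+4k$ base relations, so $k=1$. It also gives the group. The converse table follows from (L1), and the composition table from Proposition 9.

Finally, in both algebras eses is the only base relation other than the identity whose square is the identity. The operation $r\mapsto r^\smile\circ\text{eses}$ acts in the same way on the non-crossing base relations of the two algebras. It fixes all six crossing base relations if $\varepsilon=+1$, and only two if $\varepsilon=-1$. So the algebras are not isomorphic. ∎

## 5 Constraint Reasoning with the Refined Calculi

A constraint network over $\mathcal C$ is a finite conjunction of constraints $X\,R\,Y$, where $R$ is a relation of $\mathcal C$. Projecting its solutions to $n$ chosen variables *defines* a subset of $\mathbb D^n$.

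For example, $\mathcal{DRA}_{fp}$ can state that four streets enclose a parallelogram. In $\mathcal{DRA}_{circ}$ we can add that its diagonals have label 0, which makes it a rectangle. Perpendicularity is thus definable by a network, although by Proposition 4 it is a relation of no strong dipole calculus.

The next theorem describes all definable relations. Its proof uses the classical von Staudt constructions. Defining an invariant relation through a quantified coordinate frame is the idea behind the complete first-order query languages of Gyssens, Van den Bussche and Van Gucht [11].

**Theorem 18.** *A subset of $\mathbb D^n$ is definable by a constraint network over $\mathcal D^\varepsilon_{\{0\}}$ if and only if it is $G_\varepsilon$-invariant and semialgebraic over $\mathbb Q$.*

**Proof.** Necessity follows from invariance and the Tarski–Seidenberg theorem.

For sufficiency, represent points by start points, and lines by carrier lines, of auxiliary dipoles. Unions of cells express the equality of points, incidence, "left of", and "parallel or equal". A network can therefore introduce a positively oriented affine frame $(p_0,p_1,p_2)$.

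We represent numbers by points of the axis $p_0p_1$, with $p_0=0$ and $p_1=1$. The first coordinate of a point is its projection to this axis along $p_0p_2$. The second is obtained by projecting to $p_0p_2$ along $p_0p_1$, and then to the axis along $p_1p_2$. So the relation between a point and its coordinates is definable. Arithmetic is definable as well:

- $z=x+y$ holds exactly when the line through $(x,0)$ and $(z,1)$ is parallel or equal to the line through $(0,0)$ and $(y,1)$.
- $z=xy$ holds exactly when $(y,z)$ lies on the line through $(0,0)$ and $(1,x)$.

A set $R$ that is semialgebraic over $\mathbb Q$ is a projection of the zero set of an integer polynomial. Let $\varphi$ be the affine map taking the standard frame to $(p_0,p_1,p_2)$. A network can then state that $\varphi^{-1}(A_1,\dots,A_n)\in R$.

It remains to express $\varphi\in G_\varepsilon$. Put $a=p_1-p_0$ and $b=p_2-p_0$. Require label 0 for the two dipoles with endpoints $p_0\pm a$ and $p_0\pm b$. For $\varepsilon=+1$, this says $\det(a,b)^2=1$, as needed. For $\varepsilon=-1$, it says $|a|=|b|$. In that case also require label 0 for the dipoles with endpoints $p_0\pm(a+b)$ and $p_0\pm(a-b)$, which says $a\perp b$.

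If $R$ is $G_\varepsilon$-invariant, the resulting network defines $R$. ∎

The refinements do not make consistency tractable. They contain the relations of $\mathcal{DRA}_f$, for which the problem is already NP-hard [12].

## 6 Summary and Conclusion

Among finite semialgebraic refinements of $\mathcal{DRA}_f$, strong composition and affine invariance together characterize $\mathcal{DRA}_{fp}$. Strong composition alone does not force affine invariance. Each of the other two groups that are possible for an intrinsic calculus has an infinite chain of strong calculi and a unique smallest algebra, with 84 base relations. In similarity geometry, the in-circle test on crossing dipoles provides the four additional base relations, and these let constraint networks express right angles and equal lengths.

We have not classified the strong intrinsic calculi with more than 84 base relations. By Proposition 15, any further algebra must split a non-crossing cell, and by Proposition 14 that cell cannot be collinear. Calculi that distinguish a landmark or a compass direction are not intrinsic and also remain to be studied.
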